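# The Chvátal Rank of Quasi-Line and Near-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *rank* of a graph is the number of rounds of Chvátal–Gomory cuts needed to pass from its clique relaxation to its stable set polytope. Line graphs and their complements have rank at most one. We determine how large the rank can be for *quasi-line graphs* (every neighbourhood is covered by two cliques) and for their complements, the *near-bipartite graphs*. For quasi-line graphs with at most $n$ nodes the maximum is $\log_\varphi\log_2 n+O(1)$, where $\varphi$ is the golden ratio. In particular it is unbounded. The same formula holds when $n$ bounds the clique number instead. For near-bipartite graphs with at most $n$ nodes the maximum is $\Theta(\sqrt{n\log n})$, and this order is attained by graphs whose complements have rank one.

**AMS Mathematics Subject Classification:** 90C10, 90C57, 05C69.

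**Key words:** Chvátal rank, stable set polytope, quasi-line graph, near-bipartite graph, continued fraction.

## 1 Introduction

### 1.1 Chvátal Rank

The *closure* of a rational polytope $R$ is

$$R'=\{x:\ c\cdot x\le\lfloor\max\nolimits_{u\in R}c\cdot u\rfloor\ \text{ for all integral } c\}.$$

It is a rational polytope contained in $R$, and it has the same integral points. Put $R^{(0)}=R$ and $R^{(k+1)}=(R^{(k)})'$. The least $k$ for which $R^{(k)}$ is the integer hull of $R$ is the *rank* of $R$ (see [4], [18]). An inequality with integral coefficients and right-hand side holds on $R'$ if every point of $R$ violates it by less than one, and such inequalities describe $R'$.

For a graph $G$, let $P(G)$ be the stable set polytope, and let

$$Q(G)=\{x\ge0:\ x(K)\le1\text{ for each clique }K\}.$$

We write $rk(G)$ for the rank of $Q(G)$, and $\omega(G)$ for the clique number.

**Proposition 1.1** *If $f$ is a homomorphism from a graph $H$ to $G$ and $x\in Q(G)^{(k)}$, then $x\circ f\in Q(H)^{(k)}$.*

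**Proof:** The map $x\mapsto x\circ f$ is linear with integral coefficients, and it sends $Q(G)$ into $Q(H)$. Any such map which sends $R$ into $S$ also sends $R'$ into $S'$. □

### 1.2 Line Graphs and Their Relatives

The graphs of rank zero are the perfect graphs [5], and they are closed under complementation. Edmonds' matching theorem [8] shows that line graphs have rank at most one. Shepherd [20] described $P(G)$ for all near-bipartite graphs, and observed that complements of line graphs also have rank at most one. He asked whether some relation between the polyhedra of a graph and of its complement could carry his description over to quasi-line graphs.

Edmonds had conjectured that one round is enough for all claw-free graphs. This was refuted by Giles and Trotter [11]. Chvátal, Cook and Hartmann [6] later found graphs of stability number two and rank $\Omega(\log n)$.

For quasi-line graphs the facets are now known to be the clique family inequalities [3], [9], but much less is known about their rank. One round is not always enough [14]. Pêcher and Wagler [16] showed that a clique family inequality with parameters $p$ and $r$ needs at most $\min\{r,p-r\}$ rounds. To our knowledge it has remained open whether the rank of quasi-line graphs is bounded; see the survey [15].

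We settle this, and find the maximum rank up to an additive constant. Let $\varphi=(1+\sqrt5)/2$ and $\lambda(n)=\log_\varphi\log_2n$.

**Theorem 1.2** *Let $n\ge2$. Every quasi-line graph with clique number at most $n$ has rank at most $\lambda(n)+3$. Some quasi-line graph with at most $n$ nodes has rank at least $\lambda(n)-7$.*

The complementary class behaves very differently.

**Theorem 1.3** *Every near-bipartite graph with at most $n$ nodes has rank $O(\sqrt{n\log n})$. There are near-bipartite graphs $G$ with at most $n$ nodes such that $rk(G)=\Omega(\sqrt{n\log n})$ and $rk(\bar G)=1$.*

So the agreement between line graphs and their complements does not extend even to quasi-line graphs of rank one.

Our lower bounds follow points on a segment through successive closures, in the manner of [6]. The use of Diophantine approximation in such arguments is due to Rothvoß and Sanità [17]. Our upper bounds derive an inequality from coarser versions of itself, as Eisenbrand and Schulz [10] do for arbitrary polytopes in the unit cube. (The maximum rank in the cube is $\Theta(n^2)$, by [17] and Del Pia [7].) The main new point is that, for circular interval graphs, one round of cuts corresponds to one step of rational approximation to a single real number.

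### 1.3 Linear Descriptions

A 0-1 matrix $A$ is called *circular* here if its columns are indexed by $V=\mathbf Z_n$ and its rows are the incidence vectors of cyclic intervals $K_1,\dots,K_m$ which cover $V$, none containing another. Joining two nodes whenever they lie in a common $K_j$ gives a *circular interval graph*. Such a graph is quasi-line.

An *Edmonds inequality* has the form $x(U)\le\lfloor|\mathcal F|/2\rfloor$, where $\mathcal F$ is a family of cliques and $U$ is the set of nodes lying in at least two of them. It holds on $Q(G)'$.

The next statement combines two results. Chudnovsky and Seymour [3] treat the quasi-line graphs which are not fuzzy circular interval graphs. Eisenbrand, Oriolo, Stauffer and Ventura [9] reduce the fuzzy case to the ordinary one.

**Theorem 1.4** ([3], [9]) *Let $G$ be a connected quasi-line graph. Each facet of $P(G)$ is induced by a nonnegativity, clique or Edmonds inequality, or else is a facet of $P(H)$ for a circular interval graph $H$ obtained from $G$ by deleting edges.*

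For $m\ge2b$, the *antiweb* $W(m,b)$ has node set $\mathbf Z_m$, and two nodes are adjacent when their cyclic distance is at least $b$. Its stability number is $b$. The *join* of disjoint graphs is formed by adding all edges between them.

**Theorem 1.5** (Shepherd [20]) *Let $G$ be near-bipartite. Apart from nonnegativity, each facet-inducing inequality for $P(G)$ has the form*

$$x(K)+\sum_i\frac1{\alpha_i}\,x(W_i)\le1,\tag{1}$$

*where the support induces the join of a possibly empty clique $K$ and antiwebs $W_i=W(n_i,\alpha_i)$.*

We also need some standard facts on continued fractions [12]. Let $\theta=[0;a_1,\dots,a_\ell]$, with convergents $\theta_0=0,\theta_1,\dots,\theta_\ell=\theta$. Their denominators satisfy $q_0=1$, $q_1=a_1$ and $q_{k+1}=a_{k+1}q_k+q_{k-1}$. For $k<j\le\ell$,

$$\frac1{2q_kq_{k+1}}\le|\theta_j-\theta_k|\le\frac1{q_kq_{k+1}}.\tag{2}$$

## 2 Circular Packing Polyhedra

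Fix a circular matrix $A$, and let $P(A)=\{x\ge0:A\cdot x\le1\}$. The integral points of $P(A)$ are the stable sets of the corresponding graph. We assume that no row is all of $V$, as otherwise $P(A)$ is integral. Write

$$z(x)=x(V),\qquad s_j(x)=1-x(K_j),\qquad \omega_A=\max_j|K_j|.$$

Number the rows in the cyclic order of their first elements. If $v\in K_j$, then every row starting between the first element of $K_j$ and $v$ also contains $v$, since it is not contained in $K_j$. Hence

$$\text{the rows containing a given node are cyclically consecutive.}\tag{3}$$

The following observation goes back to Bartholdi, Orlin and Ratliff [1].

**Lemma 2.1** *For each integer $\alpha$, the slice $\{x\in P(A):z(x)=\alpha\}$ is integral. Suppose that it is nonempty and satisfies $c\cdot x\le\gamma$, where $c$ is integral. Then there is an integer $\mu$ such that, identically in $x$,*

$$\gamma-c\cdot x=E(x)-\mu\,(z(x)-\alpha),$$

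*where $E$ is a nonnegative combination of the functions $x_v$, $s_j(x)$ and $1$.*

**Proof:** Subtract the equation $z(x)=\alpha$ from each constraint whose interval wraps around the end of $0,\dots,n-1$. Every row is now plus or minus an ordinary interval, so the system is totally unimodular. Thus the slice is integral, and maximizing $c\cdot x$ over it has an integral optimal dual solution. Undoing the subtractions changes only the multiplier $\mu$ of the equation, and changes it by an integer. □

Let $\alpha$ be an integer and let $0\le\theta\le1$. Take any $y\in\mathbf R^m$ with $\sum_jy_j=\alpha+\theta$, and put $y(v)=\sum_{j:v\in K_j}y_j$. With $t^+=\max\{t,0\}$, consider the inequality

$$L_y(x):=\sum_v(1-y(v))^+x_v+\sum_j(-y_j)^+s_j(x)\ \ge\ (1-\theta)(z(x)-\alpha).\tag{4}$$

This is a form of clique family inequality in which the cliques may have arbitrary real weights. We have the identity

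$$\sum_v(1-y(v))x_v-\sum_jy_js_j(x)=z(x)-\alpha-\theta,$$

and so $L_y(x)\ge\max\{0,\,z(x)-\alpha-\theta\}$ on $P(A)$. It follows that

$$x\in P(A)\text{ can violate (4) only if }0<\theta<1\text{ and }\alpha<z(x)<\alpha+1.\tag{5}$$

In particular (4) is valid for the integer hull.

Call a subset of $P(A)$ *$\theta$-closed* if it satisfies (4), for this $\theta$, for all $\alpha$ and $y$. By (5), $P(A)$ is $0$-closed.

The next result is essentially contained in [9]. We include a proof because we need the bound on denominators.

**Theorem 2.2** *Let $x\in P(A)$. If $\{x\}$ is $\theta$-closed for every rational $\theta\in(0,1)$ with denominator at most $\omega_A$, then $x$ lies in the integer hull of $P(A)$.*

**Proof:** Write $z(x)=\alpha+\zeta$ with $\alpha$ an integer and $0\le\zeta<1$. By Lemma 2.1 we may assume $\zeta>0$. Consider the following system in $u\in\mathbf R^V$:

$$u(V)=\zeta(\alpha+1),\qquad 0\le u_v\le x_v,\qquad \zeta-s_j(x)\le u(K_j)\le\zeta .$$

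If $u$ is a solution, then $u/\zeta$ and $(x-u)/(1-\zeta)$ lie in the slices at $\alpha+1$ and $\alpha$, and we are done. So suppose that there is none.

Since $u(V)$ is fixed, the other constraints are difference constraints on the partial sums of $u$. The associated digraph has one vertex for each of the $n$ gaps between consecutive nodes. Each singleton and each row gives a forward arc for its upper bound and a backward arc for its lower bound. Infeasibility yields a simple directed cycle whose constraints add up to a false inequality. The cycle does not consist of the two arcs of one interval, as each lower bound is at most the corresponding upper bound.

Let $w_v,y_j\in\{0,\pm1\}$ record how the cycle uses the singletons and the rows. Then $w_v+y(v)$ has the same value $p$ for all $v$, namely the winding number of the cycle. The forward arcs covering a given node have distinct tails, and so $p\le\omega_A$. Put

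$$r=\sum_jy_j-p\alpha,\qquad L=\sum_vw_v^+x_v+\sum_j(-y_j)^+s_j(x).$$

The false inequality is $p\zeta(\alpha+1)\le L+\zeta\sum_jy_j$. Hence

$$L<\zeta(p-r).$$

As $L\ge0$, we get $r<p$. Also $L\ge\sum_vw_vx_v-\sum_jy_js_j(x)=p\zeta-r$, which gives $r>0$. Thus $x$ violates (4) for the vector $y/p$ and $\theta=r/p$, a contradiction. □

We now use (3) to pass from weights with a fixed denominator to all real weights.

**Lemma 2.3** *Let $\theta=r/p$. If $x$ satisfies (4) whenever $py$ is integral, then it satisfies (4) for all $y$.*

**Proof:** Given $y$, extend it periodically, and define $\pi_j$ for $j\in\mathbf Z$ by $\pi_0=0$ and $\pi_j-\pi_{j-1}=y_j$. For $0\le t<1$ put

$$\pi^t_j=\lfloor p\pi_j+t\rfloor/p,\qquad y^t_j=\pi^t_j-\pi^t_{j-1}.$$

Since $p(\alpha+\theta)$ is an integer, $y^t$ is periodic and its entries in one period sum to $\alpha+\theta$.

Each $y_j$ is a difference of two of the numbers $\pi_i$, and by (3) so is each $y(v)$. The corresponding quantity for $y^t$ is obtained from it by rounding up or down to a multiple of $1/p$, and its mean over $t$ is the original value. The functions $\xi\mapsto(1-\xi)^+$ and $\xi\mapsto(-\xi)^+$ are affine between consecutive multiples of $1/p$. Therefore $L_y(x)=\int_0^1L_{y^t}(x)\,dt$, and the result follows. □

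**Lemma 2.4** *Let $\theta=r/p$ and $\theta'$ lie in $[0,1]$, with $|\theta-\theta'|\le1/p$. If a rational polytope $R\subseteq P(A)$ is $\theta'$-closed, then $R'$ is $\theta$-closed.*

**Proof:** By Lemma 2.3 we need only treat (4) when $py$ is integral. In that case $p$ times (4) has integral coefficients and right-hand side. So it is enough to show that every $x\in R$ violates (4) by less than $1/p$.

By (5) we may assume that $\zeta=z(x)-\alpha$ lies in $(0,1)$. Obtain $y'$ from $y$ by adding $\theta'-\theta$ to $y_1$. Since $R$ is $\theta'$-closed, $L_{y'}(x)\ge(1-\theta')\zeta$.

If $\theta'\ge\theta$, then $L_y(x)\ge L_{y'}(x)$, and so

$$L_y(x)\ge(1-\theta)\zeta-(\theta'-\theta)\zeta .$$

If $\theta'<\theta$, then $L_{y'}(x)-L_y(x)\le(\theta-\theta')(x(K_1)+s_1(x))=\theta-\theta'$, and so

$$L_y(x)\ge(1-\theta)\zeta-(\theta-\theta')(1-\zeta).$$

In both cases the violation is less than $1/p$. □

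**Theorem 2.5** *If $A$ is circular and $\omega_A\ge2$, then $P(A)$ has rank at most $\lambda(\omega_A)+3$.*

**Proof:** Let $\theta=[0;a_1,\dots,a_\ell]\in(0,1)$ have denominator $q_\ell\le\omega_A$. For $j\ge1$, let $j^-$ be the least index $i\ge0$ with $q_iq_{i+1}\ge q_j$. Then $j^-<j$, and (2) gives $|\theta_j-\theta_{j^-}|\le1/q_j$.

Iterating from $\ell$, we obtain indices $\ell=j_k>\dots>j_0=0$ with $j_{t-1}=j_t^-$. By Lemma 2.4 and induction, $P(A)^{(t)}$ is $\theta_{j_t}$-closed. In particular $P(A)^{(k)}$ is $\theta$-closed.

It remains to bound $k$. Put $d_t=q_{j_t}$. For $t\ge2$, the minimality of $j_{t-1}$ gives

$$d_t>q_{j_{t-1}}\,q_{j_{t-1}-1}\ge d_{t-1}d_{t-2}.$$

Hence $d_2\ge2$ and $d_3\ge2$, and by induction $\log_2d_t\ge\varphi^{t-3}$ for all $t\ge2$. Since $d_k\le\omega_A$, we get $k\le\lambda(\omega_A)+3$; this also holds when $k=1$. Now apply Theorem 2.2. □

## 3 Quasi-Line Graphs

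The upper bound of Theorem 1.2 is now a short step.

**Corollary 3.1** *If $G$ is quasi-line and $\omega(G)\ge2$, then $rk(G)\le\lambda(\omega(G))+3$.*

**Proof:** It suffices to treat each component, so let $G$ be connected. Edmonds inequalities hold after one round. By Theorem 1.4, any other facet not already valid for $Q(G)$ is a facet for a spanning circular interval subgraph of $G$. Let $A$ be a circular matrix for this subgraph. Then $Q(G)\subseteq P(A)$ and $\omega_A\le\omega(G)$. If $\omega_A=1$ then $P(A)$ is integral, and otherwise Theorem 2.5 applies. □

For the lower bound we exhibit graphs in which no cut does essentially better than those of Lemma 2.4.

Let $\theta=r/p\in[1/3,2/3]$, and put

$$\alpha=2p,\qquad N=p\alpha+r.$$

Define $G_\theta$ to be the intersection graph of $2N$ arcs of $\mathbf Z_N$. These are the $N$ *long* arcs, consisting of $p$ consecutive points, and the $N$ *short* arcs, consisting of $p-1$ consecutive points.

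Order the arcs by their first points, with the short arc before the long one. The $2p-1$ arcs through any given point are then consecutive. So the point-arc incidence matrix $A$ is circular, and $G_\theta$ is a circular interval graph. Since $N>3p$, pairwise intersecting arcs have a common point. Thus $Q(G_\theta)=P(A)$, and we denote this polytope by $Q$.

Write $[h,l]$ for the vector with value $h/N$ on each long arc and $l/N$ on each short arc. Its coordinates sum to $h+l$. For $h,l\ge0$ it lies in $Q$ if and only if $ph+(p-1)l\le N$. Consider the following points of $Q$:

$$u^0=[2p,\,0],\qquad u^1=[p+r+1,\ p-r],\qquad f=[2p+\theta,\,0].$$

Since $z(u^0)=\alpha$ and $z(u^1)=\alpha+1$, both $u^0$ and $u^1$ lie in $P(G_\theta)$ by Lemma 2.1. Every $s_j$ vanishes at $f$, and $f\le2u^0$ and $f\le 2u^1$. Hence, for any nonnegative combination $E$ of the functions $x_v$, $s_j$ and $1$,

$$0\le E(f)\le2E(u^i)\qquad(i=0,1).\tag{6}$$

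Finally put

$$u=(1-\theta)u^0+\theta u^1,\qquad x^\varepsilon=(1-\varepsilon)u+\varepsilon f\quad(0\le\varepsilon\le1).$$

Take $y_j=1/p$ for all $j$ in (4). At $x^\varepsilon$ the left side is $(1-\varepsilon)\theta(1-\theta)$ and the right side is $\theta(1-\theta)$. So

$$x^\varepsilon\in Q\setminus P(G_\theta)\quad\text{for }0<\varepsilon\le1.\tag{7}$$

The next lemma shows that any cut which makes progress along this segment produces a good rational approximation to $\theta$.

**Lemma 3.2** *Let $0<2\delta\le\varepsilon\le1$. If $x^\varepsilon\in Q^{(k)}$ and $x^\delta\notin Q^{(k+1)}$, then there are integers $r',p'$ with*

$$0<p'<14/\varepsilon\qquad\text{and}\qquad|\theta-r'/p'|<3\delta .$$

**Proof:** There are an integral vector $c$ and an integer $\gamma$ such that $\sigma(x)=\gamma-c\cdot x$ is nonnegative on $P(G_\theta)$, while $\sigma(x^\delta)<0$ and $\sigma(x^\varepsilon)>-1$.

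Put $g=\sigma(u)\ge0$ and $d=\sigma(u)-\sigma(f)$, so that $\sigma(x^t)=g-td$. Then $g<\delta d$ and $\varepsilon d<1+g$. It follows that

$$0\le g<\delta d\le d/2,\qquad d<2/\varepsilon .\tag{8}$$

Applying Lemma 2.1 to the slices at $\alpha$ and $\alpha+1$, we obtain integers $\mu_0,\mu_1$ with

$$\sigma(x)=E_0(x)-\mu_0(z(x)-\alpha)=E_1(x)-\mu_1(z(x)-\alpha-1).$$

Note that $E_i(u^i)=\sigma(u^i)$. Put $e_i=E_i(f)$ and $e=(1-\theta)e_0+\theta e_1$. By (6), the $e_i$ are nonnegative and $e\le2g$. Evaluating at $f$ gives

$$\sigma(f)=e_0-\theta\mu_0=e_1+(1-\theta)\mu_1.\tag{9}$$

Let $p'=\mu_0-\mu_1$ and $r'=-\mu_1$. Combine the two expressions in (9) with weights $1-\theta$ and $\theta$. This gives

$$\theta(1-\theta)\,p'=e-\sigma(f)=d+(e-g).$$

Since $|e-g|\le g<d/2$, the right side lies strictly between $d/2$ and $3d/2$. As $2/9\le\theta(1-\theta)\le1/4$, we deduce from (8) that

$$0<2d<p'<\tfrac{27}{4}\,d<14/\varepsilon .$$

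Subtracting the two expressions in (9) gives $\theta p'-r'=e_0-e_1$. Since $\theta$ and $1-\theta$ are at least $1/3$,

$$|\theta p'-r'|\le\max\{e_0,e_1\}\le3e\le6g<6\delta d<3\delta p'.\qquad\square$$

**Theorem 3.3** *For each $\ell\ge1$ there is a circular interval graph with at most $2^{16\varphi^\ell}$ nodes and rank at least $\ell$.*

**Proof:** Let $\theta=[0;a_1,\dots,a_\ell]$, where $a_1=2$ and $a_{k+1}=168\,q_{k-1}$ for $k\ge1$. Then $1/3\le\theta\le1/2$, and

$$168\,q_{k-1}q_k\le q_{k+1}\le169\,q_{k-1}q_k .$$

Put $\varepsilon_k=1/(6q_{k-1}q_k)$. We claim that $x^{\varepsilon_k}\in Q^{(k-1)}$ for $1\le k\le\ell$.

This is clear for $k=1$. Suppose that it holds for some $k<\ell$ and fails for $k+1$. Lemma 3.2 gives a fraction $r'/p'$ with

$$p'<84\,q_{k-1}q_k\le\frac{q_{k+1}}2,\qquad\Big|\theta-\frac{r'}{p'}\Big|<\frac1{2q_kq_{k+1}}.$$

By the left inequality of (2), $r'/p'\neq\theta_k$. Therefore

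$$\Big|\theta_k-\frac{r'}{p'}\Big|\ge\frac1{p'q_k}>\frac2{q_kq_{k+1}}.$$

The right inequality of (2) now gives $|\theta-r'/p'|>1/(q_kq_{k+1})$, a contradiction. This proves the claim, and (7) shows that $rk(G_\theta)\ge\ell$.

The numbers $b_k=\log_2(169\,q_k)$ satisfy $b_{k+1}\le b_k+b_{k-1}$, with $b_0\le8$ and $b_1\le8\varphi$. Hence $b_\ell\le8\varphi^\ell$. With $p=q_\ell$, the graph has $2N\le6p^2\le2^{2b_\ell}$ nodes. □

Given $n$, take $\ell=\lfloor\lambda(n)-\log_\varphi16\rfloor$, which exceeds $\lambda(n)-7$. If $\ell\ge1$, Theorem 3.3 supplies a graph with at most $n$ nodes and rank at least $\ell$. If $\ell\le0$, there is nothing to prove. This completes the proof of Theorem 1.2.

## 4 Near-Bipartite Graphs

We show that the rank of a near-bipartite graph is controlled by the least common multiple of the denominators in (1).

We use the standard homomorphisms between antiwebs [2]. If $m'/b'\le m/b$, then for each $t\in\mathbf Z_m$ the map

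$$j\mapsto\lfloor jm/m'\rfloor+t\tag{10}$$

is a homomorphism from $W(m',b')$ to $W(m,b)$. Indeed, a difference between $b'$ and $m'-b'$ is sent to a difference between $b$ and $m-b$. On average over $t$, each node of $W(m,b)$ has $m'/m$ preimages.

**Lemma 4.1** *Let $H$ be the join of a possibly empty clique $K$ and antiwebs $W_i=W(m_i,b)$, all with the same $b$. Then*

$$b\,x(K)+\sum_ix(W_i)\le b\tag{11}$$

*holds on $Q(H)^{(k)}$ for $k=\lceil\log_2b\rceil$.*

**Proof:** We use induction on $b$. If $b=1$, then $H$ is complete. Otherwise put

$$b'=\lceil b/2\rceil,\qquad m_i'=\lfloor m_ib'/b\rfloor .$$

Then $m_i'\ge2b'\ge b$, $m_i'/b'\le m_i/b$ and $\lceil\log_2b'\rceil=k-1$.

Let $H'$ be the join of $K$ and the antiwebs $W(m_i',b')$. The maps (10), together with the identity on $K$, give homomorphisms from $H'$ to $H$. Apply the induction hypothesis and Proposition 1.1 to each of these, and average. We find that $Q(H)^{(k-1)}$ satisfies

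$$b'x(K)+\sum_i\frac{m_i'}{m_i}\,x(W_i)\le b'.\tag{12}$$

Since $m_i<(m_i'+1)b/b'$ and $m_i'\ge b$,

$$\frac{m_i'}{m_i}>\frac{b'}{b}\cdot\frac{m_i'}{m_i'+1}\ge\frac{b'}{b+1}.$$

So every coefficient of (12) exceeds $b'/(b+1)$ times the corresponding coefficient of (11). The left side of (11) is therefore less than $b+1$ on $Q(H)^{(k-1)}$, and one more round gives (11). □

**Theorem 4.2** *Inequality (1) holds on $Q(G)^{(k)}$ for $k=\lceil\log_2\mathrm{lcm}_i(\alpha_i)\rceil$. Consequently, a near-bipartite graph with $n$ nodes has rank $O(\sqrt{n\log n})$.*

**Proof:** Let $b=\mathrm{lcm}_i(\alpha_i)$ and $m_i=bn_i/\alpha_i$. The maps (10) give homomorphisms into $G$ from the join of $K$ and the antiwebs $W(m_i,b)$. Apply Lemma 4.1 and Proposition 1.1, and average. Each node of $W_i$ receives the coefficient $m_i/n_i=b/\alpha_i$, so we obtain $b$ times (1).

Landau [13] showed that positive integers with sum at most $n$ have least common multiple at most $e^{(1+o(1))\sqrt{n\ln n}}$. The second statement now follows from Theorem 1.5. □

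For the lower bound we use two antiwebs for each prime, chosen so that their rounding errors cannot both be small.

Let $p_1<p_2<\cdots$ be the primes. Let $J_k$ be the join of the $4k$ antiwebs

$$W(2p+1,p)\quad\text{and}\quad W(3p-1,p),\qquad p=p_1,\dots,p_{2k}.$$

Denote these by $W_i=W(n_i,\alpha_i)$. Deleting the neighbours of a node of $W_i$ leaves a set covered by two runs of $\alpha_i$ consecutive nodes of $W_i$. Each run is stable, so $J_k$ is near-bipartite.

**Theorem 4.3** *Let $\Gamma=p_1p_2\cdots p_k$. Then $rk(J_k)\ge\log_{13}(\Gamma/18)$.*

**Proof:** Let $u$ have the value $\alpha_i/(4kn_i)$ on each node of $W_i$. It is a convex combination of runs, so $u\in P(J_k)$. It satisfies the valid inequality $\sum_ix(W_i)/\alpha_i\le1$ with equality. Hence $(1+\varepsilon)u\notin P(J_k)$ for all $\varepsilon>0$.

Each $W_i$ is triangle-free, as $n_i<3\alpha_i$. Also $2p/(2p+1)<1$ and $2p/(3p-1)\le4/5$. So $u(K)\le9/10$ for every clique $K$, and therefore $(1+\frac19)u\in Q(J_k)$.

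We first show that if an integral inequality $c\cdot x\le\gamma$ is valid for $P(J_k)$, and $1\le\gamma<\Gamma$, then

$$\gamma-c\cdot u>1/12.\tag{13}$$

Summing the inequality over the $n_i$ runs of $W_i$ gives $\alpha_i\,c(W_i)\le\gamma n_i$. As $c(W_i)$ is an integer, $c(W_i)\le\lfloor\gamma n_i/\alpha_i\rfloor$. Writing $\{\cdot\}$ for the fractional part and using $\alpha_i/n_i>1/3$, we get

$$\gamma-c\cdot u\ \ge\ \frac1{4k}\sum_i\frac{\alpha_i}{n_i}\Big\{\frac{\gamma n_i}{\alpha_i}\Big\}\ \ge\ \frac1{12k}\sum_{j=1}^{2k}\Big(\Big\{\frac{\gamma}{p_j}\Big\}+\Big\{\frac{-\gamma}{p_j}\Big\}\Big).$$

The $j$th term of the last sum is $1$ unless $p_j$ divides $\gamma$. Since $1\le\gamma<\Gamma$, fewer than $k$ primes divide $\gamma$. This proves (13).

Now suppose that $(1+\varepsilon)u\in Q(J_k)^{(t)}$ with $\varepsilon\ge2/\Gamma$. We claim that $(1+\varepsilon/13)u\in Q(J_k)^{(t+1)}$.

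If not, some integral inequality $c\cdot x\le\gamma$, valid for $P(J_k)$, is violated by $(1+\varepsilon/13)u$ and is violated by less than one by $(1+\varepsilon)u$. Put $h=c\cdot u$ and $g=\gamma-h$. Then

$$0\le g<\varepsilon h/13,\qquad\varepsilon h<1+g .$$

Hence $0<\varepsilon h<13/12$ and $g<1/12$. Moreover

$$0<\gamma=h+g<\tfrac{13}{24}\Gamma+\tfrac1{12}<\Gamma .$$

This contradicts (13), and proves the claim.

Starting from $\varepsilon=1/9$, we conclude that $Q(J_k)^{(t+1)}\ne P(J_k)$ for every integer $t\ge0$ with $13^t\le\Gamma/18$. □

The graph $J_k$ has $5\sum_{j\le2k}p_j=O(k^2\log k)$ nodes, while $\log\Gamma\ge\log k!=\Omega(k\log k)$. Taking $k$ to be a small constant multiple of $\sqrt{n/\log n}$ gives a near-bipartite graph with at most $n$ nodes and rank $\Omega(\sqrt{n\log n})$.

### Complements

The following fact completes the proof of Theorem 1.3.

**Fact 4.4** *The complement of $J_k$ has rank one.*

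**Proof:** It suffices to consider a component $H$. This is the complement of an antiweb $W(m,p)$ with $2p<m<3p$, so it is a quasi-line graph of stability number two.

We use Cook's description for graphs of stability number two (see [19], [20]). Apart from nonnegativity, each facet has the form $2x(K)+\sum_ix(U_i)\le2$. Here the support induces the join of a clique $K$ and graphs $H[U_i]$ whose complements are not bipartite. In a quasi-line graph no such $U_i$ can lie in a neighbourhood. So each facet of this form is either a clique inequality or an inequality $x(U)\le2$. Thus $P(H)$ is obtained from $Q(H)$ by adding $x(V)\le2$.

Summing the inequalities for the $m$ cliques of $p$ consecutive nodes gives $x(V)\le m/p<3$, so one round is enough. The constant vector $1/p$ lies in $Q(H)\setminus P(H)$, so one round is needed. □

### Claw-Free Graphs

Line graphs have rank at most one, and Theorem 1.2 shows that the maximum rank of quasi-line graphs has order $\log\log n$. For claw-free graphs the lower bound $\Omega(\log n)$ of [6] applies. We do not know whether it is tight for that class. Our methods do not reach it, since they rely on the circular structure of Theorem 1.4.

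Theorem 1.3 rules out any bound on $rk(\bar G)$ in terms of $rk(G)$ alone, even for quasi-line $G$. It leaves open whether the two polyhedra are related in some other way, as Shepherd asked.
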